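# Trading the Accuracy of Approximations for Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Studied is learning in the limit of a recursive function $f$ from its graph together with an $(m,n)$-operator for $f$, that is, a program which gets at least $m$ out of any $n$ values of $f$ right. The question is how many additional learners, or what loss in the probability of success, will make up for a change of $m$ and $n$.

For all parameters, a decidable combinatorial condition is shown to characterize when $h$ EX-learners with $(m',n')$-operators can learn everything that $k$ EX-learners can learn with $(m,n)$-operators. Some finite team suffices iff every $(m',n')$-computable function, recursive or not, is $(m,n)$-computable. Thus the inclusion problem for learning with positive probability is the classical inclusion problem of frequency computation, and this holds for BC-learning as well. For sufficiently accurate operators the optimal EX-team size is given by a closed formula.

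## 1 Introduction

An inductive inference machine can be helped by a program which is nearly correct for the unknown function. It can also be helped by other machines, if only one member of the team has to succeed (Smith [14]). By a theorem of Pitt [12], the latter amounts to lowering the required probability of success.

Case, Kaufmann, Kinber, and Kummer [2] formalized the first kind of help by the frequency computations of Rose [13] and Trakhtenbrot [15]. Let $(m,n)EX[k]$ consist of the classes which $k$ machines can learn from $(m,n)$-operators. In [2] different operators are compared for single machines, and different team sizes are compared for fixed $m,n$. In particular, for $m>n/2$ the class of all recursive functions needs exactly $n-m+1$ machines.

In this paper we ask at what rate one kind of help can be exchanged for the other: when is
$$(m,n)EX[k]\subseteq(m',n')EX[h]\,?$$
To our knowledge this question has not been considered beyond the cases in [2]. In Section 3 we answer it for all six parameters. The inclusion fails iff there is a certain finite tree, which we call a *tower*, and this is decidable. For $k=h=1$ we recover the criterion of [2], which uses the admissible sets of Kinber [8] and Degtev [4].

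As is noted in [2], that criterion is sufficient but not necessary for the classical inclusion, which says that every $(m',n')$-computable function is $(m,n)$-computable. In Section 4 we show that teams account for the whole difference: the classical inclusion holds iff $(m,n)EX\subseteq(m',n')EX[h]$ for some $h$. If it fails, then a single class in $(m,n)EX$ defeats all finite teams of BC-learners. Combinatorial characterizations of the classical problem for sets are due to Kummer and Stephan [10]; see also McNicholl [11]. What is new here is its equivalence with a problem about learning, in which only recursive functions occur.

In Section 5 we compute the exchange rate for $m\ge1$ when $n'$ is large compared with $n'-m'$. Roughly, every $n-m+1$ errors of the new operator cost $\min(k,n-m+1)$ learners. For instance, two learners with $(4,7)$-operators can do whatever one learner with $(2,3)$-operators can do. One is not enough, and all recursive functions would need four.

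Several tools come from earlier work. Computing from a configuration of branches which cannot be enlarged is the method of Trakhtenbrot [15], Kummer [9], and Kaufmann and Kummer [7]. Counting the convergent members of a team is a standard device of team inference. Our diagonalization builds on [14] and on the counter used in [2, Theorem 3.4].

## 2 Notation and Definitions

We mostly follow [2]. $\varphi$ is an acceptable numbering, $\varphi_{j,s}$ is the $s$-step approximation of $\varphi_j$, and $REC$ is the class of total recursive functions. For strings, $\preceq$ is the prefix relation, $\star$ is concatenation, $v\restriction x$ is the prefix of length $x$, and $v[x,y)$ is the segment at positions $x,\dots,y-1$. Functions count as strings of length $\omega$.

Throughout, $0\le m\le n$, $0\le m'\le n'$, $n,n'\ge1$, and
$$d=n-m,\qquad d'=n'-m'.$$

A recursive $F:\omega^n\to\omega^n$ is an *$(m,n)$-operator for $f$* if, for all $x_1<\dots<x_n$, the vector $F(x_1,\dots,x_n)$ differs from $(f(x_1),\dots,f(x_n))$ in at most $d$ places. If such an $F$ exists, $f$ is *$(m,n)$-computable*.

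An inference machine is a recursive $M:\omega\times\omega^*\to\omega$. It *EX-infers* $f$ from $e$ if $M(e,f\restriction s)$ converges to an index of $f$. It *BC-infers* $f$ from $e$ if almost all of these values are indices of $f$. A class $S\subseteq REC$ is in $(m,n)EX[k]$ if there are $k$ machines such that, for each $f\in S$ and each index $e$ of an $(m,n)$-operator for $f$, one of them EX-infers $f$ from $e$. We omit $[1]$. The class is in $(m,n)EX_{prob}(p)$ if a probabilistic machine succeeds on each such pair with probability at least $p$. The BC-classes are defined likewise. By slow simulation we may restrict attention to primitive recursive machines, so teams can be listed effectively.

**Proposition 2.1** ([12], [2, Proposition 4.3]) *For $0<p\le1$ we have $(m,n)EX_{prob}(p)=(m,n)EX[\lfloor1/p\rfloor]$, and likewise for BC.*

We use *amalgamation* [3, 5]. Given $f$ and a finite list of programs, one of which computes $f$, an index of $f$ can be found in the limit: delete each program as soon as it is seen to output a wrong value, and run the remaining ones in parallel.

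Let $V$ be a set of strings of equal length and $X$ a finite set of positions. The *radius* $rad_X(V)$ is the least $r$ such that some $b\in\omega^X$ differs on $X$ from each $v\in V$ in at most $r$ places. $V$ is *$(m,n)$-admissible* if $rad_X(V)\le d$ whenever $|X|\le n$.

**Proposition 2.2** (Alon, Jin, Sudakov [1, Theorem 1.1]) *If $rad_X(V)>r$, then $rad_X(V')>r$ for some $V'\subseteq V$ with $|V'|\le2^{r+1}$.*

Here $V$ may be infinite. Indeed, Hamming balls are zero sets of polynomials, so an empty intersection of balls is attained by finitely many of them.

A *table* is a family $A=(A_r)_{r\in R}$ of strings, its *rows*, with $R$ finite and with a common length $|A|\le\omega$. Its *pattern* at $x$ is the equivalence relation $A_r(x)=A_{r'}(x)$ on $R$. A finite set of strings of equal length is regarded as a table indexed by itself. Applying a map $\omega\to\omega$ to the entries of a column cannot increase any radius. In particular, radii depend only on the patterns of the columns.

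## 3 The Power of Teams Learning from Frequency Computations

In this section we solve the inclusion problem for EX-teams. A diagonalization against a team has to keep some alternatives open while it repeatedly uses up others. We first describe the extensions which keep alternatives open at no cost.

**Definition 3.1** Let $U\subseteq\omega^\ell$ and $U'\subseteq\omega^{\ell'}$ be finite, $\ell\le\ell'$. An equivalence relation on $U$ is *free for $U$* if it has only one class or is the pattern of at least $n'$ columns of $U$. A *copy of $U$ in $U'$* is a map $g:U\to U'$ such that $v\preceq g(v)$ for all $v$, and the pattern of $(g(v))_{v\in U}$ at each $x\in[\ell,\ell')$ is free for $U$.

**Lemma 3.2**

a.) *Inserting columns with free patterns into $U$ preserves $(m',n')$-admissibility.*

b.) *If $g$ is a copy of $U$ in $U'$, then the preimage under $g$ of a relation free for $U'$ is free for $U$. Hence a composition of copies is a copy.*

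*Proof:* a.) Consider at most $n'$ columns. Discard the constant ones, and replace the remaining inserted columns by distinct unused columns of $U$ with the same patterns. The radius does not change.

b.) This is clear for the relation with one class. Otherwise the preimage is the pattern of $(g(v))_{v\in U}$ in $n'$ columns. If all of them lie below $\ell$, they are columns of $U$. If not, the pattern is free because $g$ is a copy. ∎

**Definition 3.3** A *$k$-tower of height $h$* (for $m,n,m',n'$) consists of numbers $\ell_0<\dots<\ell_h$, a finite set $U\subseteq\omega^{\ell_h}$, and a string $u\in U$. With $U_i=\{v\restriction\ell_i:v\in U\}$ and $u_i=u\restriction\ell_i$, we require:

(T0) $|U_0|=1$, and $U$ is $(m',n')$-admissible.

(T1) For $i<h$ there are copies $g_i,g_i'$ of $U_i$ in $U_{i+1}$ with $g_i(u_i)=u_{i+1}\ne g_i'(u_i)$.

(T2) For $i+k\le h$, the set $\{g(u_i):g\text{ is a copy of }U_i\text{ in }U_{i+k}\}$ is not $(m,n)$-admissible.

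By (T1) each level can refute a hypothesis of a learner. By (T2) any $k$ consecutive levels can refute an $(m,n)$-operator. A 1-tower of height 1 is essentially an $(m',n')$-admissible set which is not $(m,n)$-admissible, so the next result contains [2, Theorem 3.4].

**Theorem 3.4** *Let $k,h\ge1$. Then $(m,n)EX[k]\subseteq(m',n')EX[h]$ iff there is no $k$-tower of height $h$. This condition is decidable, uniformly in all six parameters.*

*Proof:* $(\Leftarrow)$: Let $N_1,\dots,N_k$ be machines, and let $H=\varphi_e$ be an $(m',n')$-operator for a function $f$. For later use we do not assume that $f$ is recursive, but only:

$(*)$ For each index $z$ of an $(m,n)$-operator for $f$, some $N_t$ converges on $(z,f)$.

The successful member of the given team may depend on $z$, so the new learners must coordinate the indices on which they simulate it. We arrange this by finite *certificates* of levels $0,1,\dots$. The $i$-th new learner looks for a certificate of level $i$. If it finds one and still fails, there is a certificate of level $i+1$. A certificate of level $h$ yields a tower.

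Call a table *consistent* if $H$ makes at most $d'$ errors on each row, on every increasing $n'$-tuple of its positions. A table $J$ is *close* to a finite table $A$ with the same index set if $|J|\ge|A|$ and, for all $x<|A|$:

- $J$ and $A$ have the same pattern at $x$;
- $J_r(x)=A_r(x)$ whenever $J_r(x)$ occurs in column $x$ of $A$.

The first claim is a substitute for compactness.

*Claim 0:* Let $J^0,J^1,\dots$ be consistent tables with the same index set and with lengths tending to infinity. Let $Y\subseteq\omega$ be finite. Then there is an infinite consistent table $J$ such that, along a subsequence:

- each entry $J^t_r(x)$ is eventually equal to $J_r(x)$, or else it tends to infinity and $J_r(x)\notin Y$;
- for every $\ell$, almost all $J^t$ are close to $J\restriction\ell$.

*Proof:* Take a subsequence along which every pattern is eventually constant and every entry is eventually constant or tends to infinity. In each column keep the constant entries. Give the remaining classes of the pattern distinct values, outside $Y$ and different from the kept ones. For any fixed answer of $H$ and large $t$, the row $J_r$ agrees with this answer wherever $J^t_r$ does. So $J$ is consistent. □

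Let $\gamma=2^{d+1}$ and $C=\{0,1,\dots,\gamma+1,\#\}$. The *main row* of a table indexed by $C^j$ is the row with index $0^j$.

A *$j$-sample* is a pair $a=(A,L)$, where $A$ is a finite table indexed by $C^j$ and $L<|A|$. A *continuation* of $a$ is a consistent table $G$ such that $A_r\preceq G_r$ for all $r$, and the pattern of $G$ at each $x\ge|A|$ occurs at least $n'$ times among the columns $L,\dots,|A|-1$ of $A$. The sample is *alive* if for every $s\ge|A|$ it has a continuation with main row $f\restriction s$. By Claim 0 it then has an infinite continuation with main row $f$.

From $e$ and $a$ we compute two programs.

- On input $x$, program $val(a)$ searches for $s>\max(x,|A|)$ and $y$ such that the main rows of all continuations of length $s$ have value $y$ at $x$. It outputs $y$.
- On input $x_1<\dots<x_n$, program $op(a)$ searches for $s>\max(x_n,|A|)$ and $b\in\omega^n$ such that the main row of every continuation of length $s$ differs from $b$ in at most $d$ of these positions. It outputs $b$. On tuples which are not increasing it outputs $0^n$.

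The tests are decidable, since they are first-order statements about equality and finitely many named numbers. If $a$ is alive, then $val(a)$ never contradicts $f$, and $op(a)$ is an $(m,n)$-operator for $f$ provided that it is total.

*Claim 1:* Let $a$ be alive. If $val(a)$ diverges at $x$, then $a$ has an infinite continuation whose main row differs from $f$ at $x$. If $op(a)$ diverges on $X$, then $a$ has $\gamma$ infinite continuations, not necessarily distinct, whose main rows have radius greater than $d$ on $X$.

*Proof:* In the second case fix $b\in\omega^X$. There are arbitrarily long continuations whose main rows differ from $b$ in more than $d$ places. Claim 0, with $Y$ the set of entries of $b$, gives an infinite one. As $b$ was arbitrary, Proposition 2.2 applies. In the first case use Claim 0 with $Y=\{f(x)\}$. □

A *$(j,L)$-cover* is a finite set $\mathcal A$ of alive $j$-samples $(A,L)$, together with a number $s$ bounding their lengths, such that every consistent table indexed by $C^j$ with main row $f\restriction s$ is close to one of these tables $A$.

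*Claim 2:* For all $j,L$ there is a $(j,L)$-cover.

*Proof:* List the alive $j$-samples with second component $L$. If no initial part of the list gives a cover, we can choose consistent tables $J^t$, with lengths tending to infinity and main rows prefixes of $f$, such that $J^t$ is close to none of the first $t$ samples. Let $J$ be as in Claim 0. Its main row is $f$. Choose $\ell>L$ such that every pattern occurring in $J$ at or after $\ell$ occurs at least $n'$ times in $[L,\ell)$. Then $(J\restriction\ell,L)$ is alive and infinitely many $J^t$ are close to it, a contradiction. □

A *certificate of level $i$* consists of $(j,L_j)$-covers $\mathcal A_j$ for $j\le i$ and of finitely many witnesses, subject to the following conditions.

(C1) If $j<i$ and $a=(A,L_j)\in\mathcal A_j$, then $|A|\le L_{j+1}$, and the certificate names an $x<L_{j+1}$ at which $val(a)$ diverges.

(C2) If $j\le i$ and $a\in\mathcal A_j$, then the certificate names one of the following:

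- ($\alpha$) a tuple on which $op(a)$ diverges, and which lies below $L_{j+k}$ in case $j+k\le i$;
- ($\beta$) $i-j+1$ different members $N_t$, each with a time after which $N_t(op(a),f\restriction s)$ is constant.

If $j+k\le i$, then only ($\alpha$) is possible. Being a certificate is a $\Pi_1$ property relative to $f$, uniformly in $e$. Hence the least certificate of level $i$, if there is one, can be found in the limit from $e$ and $f$.

*Claim 3:* If there is a certificate of level $h$, then there is a $k$-tower of height $h$ with $|U_j|\le|C|^j$ for all $j$.

*Proof:* We define infinite consistent tables $J^j$, indexed by $C^j$, with main row $f$. Let $J^0$ have the single row $f$. Given $J^j$, choose $a_j=(A^j,L_j)\in\mathcal A_j$ such that $J^j$ is close to $A^j$, and put $\ell_j=|A^j|$. For $j<h$ use Claim 1 to choose infinite continuations $G^{j,0},\dots,G^{j,\gamma+1}$ of $a_j$ such that:

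- the main row of $G^{j,0}$ is $f$;
- the main row of $G^{j,1}$ differs from $f$ below $L_{j+1}$;
- if $j+k\le h$, the main rows of $G^{j,2},\dots,G^{j,\gamma+1}$ have radius greater than $d$ on an $n$-tuple below $L_{j+k}$.

Put $J^{j+1}_{rt}=G^{j,t}_r$ for $t\ne\#$, and $J^{j+1}_{r\#}=J^j_r$. With $\ell_{-1}=0$ we have $\ell_{j-1}\le L_j<\ell_j$. For $r\in C^h$ define
$$T_r(x)=J^j_{r\restriction j}(x)\qquad(\ell_{j-1}\le x<\ell_j,\ \ j\le h).$$
Let $U$ be the set of rows of $T$, and let $u=f\restriction\ell_h$ be its main row. The string $T_r\restriction\ell_j$ depends only on $r\restriction j$. This gives a table $T^j$, indexed by $C^j$, whose set of rows is $U_j$. So $|U_j|\le|C|^j$.

To verify (T0), let $j<h$ and $x<\ell_j$. We show that
$$J^{j+1}_{rt}(x)=J^{j+1}_{r't'}(x)\ \Longrightarrow\ J^j_r(x)=J^j_{r'}(x).$$
This is trivial if $t=t'=\#$. If neither is $\#$, the premise says $A^j_r(x)=A^j_{r'}(x)$, and $J^j$ has the same pattern as $A^j$. If only $t$ is $\#$, the premise says $J^j_r(x)=A^j_{r'}(x)$. By closeness this value equals $A^j_r(x)$, and we conclude as before. The remaining case is symmetric.

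By iteration, each column of $T$ is the image of the corresponding column of $J^h$ under a map $\omega\to\omega$. Since $J^h$ is infinite and consistent, $U$ is $(m',n')$-admissible.

For $j<j'\le h$, $r\in C^j$, and $t\ne\#$ we have
$$T^{j'}_{rt\#\cdots\#}=T^j_r\star G^{j,t}_r[\ell_j,\ell_{j'}).$$
As $r$ varies, each appended column has a pattern which occurs $n'$ times in $A^j$ within $[L_j,\ell_j)$, hence also in $T^j$. In particular, equal rows of $T^j$ get equal extensions. So the equation defines a copy of $U_j$ in $U_{j'}$, which maps $u_j$ to a prefix of the main row of $G^{j,t}$. Taking $j'=j+1$ and $t=0,1$ gives (T1). Taking $j'=j+k$ and $t\ge2$ gives (T2). □

*Claim 4:* There is a certificate of level 0. If there is none of level $i+1$, then every certificate of level $i$ contains a sample $a$ such that

(1) $val(a)$ is total, or

(2) $op(a)$ is total, and the certificate names every $N_t$ which converges on $(op(a),f)$.

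*Proof:* For level 0 take any $(0,0)$-cover. For each of its samples, either ($\alpha$) can be satisfied or, by $(*)$, ($\beta$) can.

Suppose that a certificate of level $i$ contains no sample with (1) or (2). For each of its samples choose a point where $val(a)$ diverges and, if there is one, a tuple where $op(a)$ diverges. Let $L_{i+1}$ exceed all these numbers and the lengths of all the samples. Add an $(i+1,L_{i+1})$-cover, and treat its samples as at level 0.

Now consider an old sample $a\in\mathcal A_j$. If $op(a)$ is total, then ($\beta$) was used, and since (2) fails we can name one more member. Otherwise we use ($\alpha$), with the old tuple if $j+k\le i$ and with the newly chosen tuple if not. This gives a certificate of level $i+1$. □

Assume now that there is no $k$-tower of height $h$ and that $N_1,\dots,N_k$ witness $S\in(m,n)EX[k]$. Then $(*)$ holds for $f\in S$. For $i<h$, the machine $M_i$ finds in the limit the least certificate of level $i$. It amalgamates the programs $val(a)$ of all its samples and the final hypotheses of all the simulations named under ($\beta$).

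By Claims 3 and 4 there is $i<h$ such that a certificate of level $i$ exists, but none of level $i+1$. In both cases of Claim 4 the list of $M_i$ contains an index of $f$. Hence $S\in(m',n')EX[h]$.

$(\Rightarrow)$: Fix a $k$-tower of height $h$. We first explain how it can be used repeatedly.

A *realization* of the tower is a finite table $G=(G_v)_{v\in U}$ with numbers $c_0<\dots<c_h=|G|$ such that:

(R1) For $i\le h$, the string $G_v\restriction c_i$ depends only on $v\restriction\ell_i$. The resulting table, indexed by $U_i$, arises from $U_i$ by inserting columns whose patterns are free for $U_i$.

(R2) For $i<h$, the string $G_v[c_i,c_{i+1})$ begins with $v[\ell_i,\ell_{i+1})$.

The positions occupied by $v[\ell_i,\ell_{i+1})$ in (R2) form *window $i$*. We call $G_u$ the *main row*. By Lemma 3.2 a.), every realization is $(m',n')$-admissible.

We use two operations. *Padding* appends 0 to every row. To *restart at level $i$* with a copy $g$ of $U_i$ in $U_j$, $j\ge i$, let $\hat g=g_{h-1}\circ\dots\circ g_j\circ g$ and replace $G$ by
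$$G'_v=G_{\hat g(v\restriction\ell_i)}\star v[\ell_i,|v|). \tag{3.1}$$
The numbers $c_{i'}$ with $i'<i$ are kept, and the others become $|G|+\ell_{i'}-\ell_i$.

The result is a realization. Nothing changes below the old $c_i$. By Lemma 3.2 b.), the table $(G_{\hat g(v)})_{v\in U_i}$ arises from $U_i$ by inserting free columns, and these remain free when lifted to $U_{i'}$, $i'>i$.

On the old windows $i,\dots,j-1$ the new main row spells $g(u_i)[\ell_i,\ell_j)$. If $g(u_i)=u_j$, the main row is merely extended. No $c_i$ ever decreases, and every new row extends an old row.

Suppose that these operations produce a recursive sequence of realizations $G^s$ with $|G^s|>s$. For $x_1<\dots<x_{n'}=s$, let $H(x_1,\dots,x_{n'})$ be the first vector within distance $d'$ of all rows of $G^s$ on these positions. It is then within distance $d'$ of all later rows. So if the main rows converge pointwise to $f$, then $H$ is an $(m',n')$-operator for $f$. We call $H$ the *associated operator*.

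Let $M_1,\dots,M_h$ be the $e$-th team of $h$ machines. By the recursion theorem with parameters, the following construction may use an index $z=z(e)$ of its associated operator.

Level $i<h$ works against the machine $M_{t_i}$. It has a counter $mc_i$ and a set $D_i$ of refuted operators. Let $y_i$ be the position in window $i$ which corresponds to the first difference between $g_i(u_i)$ and $g'_i(u_i)$. For $i+k\le h$, fix at most $n$ columns in $[\ell_i,\ell_{i+k})$ which witness (T2). Let $X_i$ consist of the corresponding positions in windows $i,\dots,i+k-1$, filled up to an $n$-tuple by the next larger numbers.

**Construction:**

*Stage 0:* Let $G_v=(e)\star v$, $c_i=\ell_i+1$, $t_i=i+1$, $mc_i=0$, $D_i=\emptyset$.

*Stage $s+1$:* Let $w_i=M_{t_i}(z,G_u\restriction c_i)$.

1.) Look for the least $i<h$ which satisfies one of the following conditions.

- (1.1) $i+k\le h$, and $\varphi_{j,s}(X_i)\downarrow\in\omega^n$ for some $j<mc_i$, $j\notin D_i$.
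- (1.2) $\varphi_{w_i,s}(y_i)\downarrow$.
- (1.3) $M_{t_i}(z,G_u\restriction x)\ne w_i$ for some $x$ with $c_i<x\le|G|$.

2.) If there is one, level $i$ *acts* according to the first condition which holds.

- (2.1) Take the least such $j$. Restart at level $i$ with a copy of $U_i$ in $U_{i+k}$ which makes the main row differ from $\varphi_j(X_i)$ in more than $d$ positions of the old windows. Put $j$ into $D_i$.
- (2.2) Restart at level $i$ with $g_i$ or $g'_i$, so that the main row differs from $\varphi_{w_i}$ at the old $y_i$.
- (2.3) Restart at level $i$ with $g_i$.

In all three cases empty $D_{i'}$ for $i'>i$. In cases (2.2) and (2.3) also increment $mc_i$ and *rotate at $i$*: replace $t_i$ by its cyclic successor in $\{1,\dots,h\}-\{t_0,\dots,t_{i-1}\}$, and let $t_{i+1},\dots,t_{h-1}$ list the remaining numbers.

3.) Pad $G$.

**End of construction.**

Let $i^*$ be the least level which acts infinitely often, and $i^*=h$ if there is none. Let $s_0$ be the last stage at which a level below $i^*$ acts, or 0 if there is none. From stage $s_0$ on, the strings $G_u\restriction c_{i^*}$ form a chain of unbounded length. Their union $f_e$ is recursive, and an index of it can be computed from $(e,i^*,s_0)$. Also $f_e(0)=e$, and $\varphi_z$ is an $(m',n')$-operator for $f_e$. Let $S=\{f_e:e\ge0\}$.

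If $i^*<h$, then $mc_{i^*}$ tends to infinity. For after stage $s_0$, step (2.1) is applied at level $i^*$ at most once for each $j<mc_{i^*}$.

*Claim 5:* $S\notin(m',n')EX[h]$.

*Proof:* We show that the $e$-th team fails on $(z,f_e)$. For $i<i^*$ the values $t_i,c_i,y_i,w_i$ are eventually fixed, and (1.2) and (1.3) fail from then on. So $M_{t_i}$ converges to a program which diverges at $y_i$.

By rotation, every other machine is treated infinitely often by (2.2) or (2.3) at level $i^*$. After stage $s_0$, each such action preserves forever a wrong hypothesis or a mind change, and these occur on longer and longer prefixes of $f_e$. □

*Claim 6:* $S\in(m,n)EX[k]$.

*Proof:* Given $f_e$ and an index $j$ of an $(m,n)$-operator for it, simulate the construction for $e=f_e(0)$. Let $i_0$ be the least $i$ such that eventually $mc_i>j$, and $i_0=h$ if there is none. Then $i_0$ can be found in the limit, and $i_0\le i^*$.

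Suppose that $i_0+k\le i^*$. Then $X_{i_0}$ and $D_{i_0}$ are eventually fixed. As $\varphi_j$ is total and (1.1) eventually fails at level $i_0$, the final $D_{i_0}$ contains $j$. When $j$ entered for the last time, $\varphi_j$ was given more than $d$ errors on one tuple, all below the new $c_{i_0}$. No lower level acted afterwards, so these are errors with respect to $f_e$. This is a contradiction.

Hence $i_0\le i^*<i_0+k$. For $t<k$, the $t$-th learner assumes that $i^*=i_0+t$, approximates $s_0$ accordingly, and outputs the resulting index. One of these learners succeeds. □

*Decidability:* Call a tower *small* if $\ell_0=0$, each $U_i$ has at most $|C|^i$ rows and entries less than $|C|^i$, and no pattern occurs more than $\max(n,n')$ times in any block $[\ell_i,\ell_{i+1})$. There are finitely many small towers of each height, and they can be listed effectively.

If there is any $k$-tower of height $h$, then the inclusion fails by $(\Rightarrow)$. By the proof of $(\Leftarrow)$, some certificate of level $h$ then exists, and Claim 3 gives a tower with $|U_i|\le|C|^i$. Delete its first $\ell_0$ columns and the surplus columns of each block, and rename the entries of each column. This preserves the free relations, the distinctness of rows, and the radii attained on at most $\max(n,n')$ columns. So a small tower exists. ∎

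## 4 Learning with Positive Probability

We now ask when some finite team can make up for a change of operators. By Proposition 2.1 this is a question about learning with positive probability.

**Theorem 4.1** *The following are equivalent.*

a.) *Every $(m',n')$-computable function is $(m,n)$-computable.*

b.) *For some $h\ge1$ there is no 1-tower of height $h$.*

c.) *There is $h$ such that, for all $k$, $(m,n)EX[k]\subseteq(m',n')EX[hk]$ and $(m,n)BC[k]\subseteq(m',n')BC[hk]$.*

d.) *Every class in $(m,n)EX$ belongs to $(m',n')BC_{prob}(p)$ for some $p>0$.*

*Proof:* Assume b.), and let $\varphi_e$ be an $(m',n')$-operator for an arbitrary function $f$. Apply Claims 3 and 4 above to the team consisting of one constant machine, for which $(*)$ is trivial. For some $i<h$ there is a least certificate of level $i$, and it contains a sample $a$ for which $val(a)$ or $op(a)$ is total. If $val(a)$ is total, then so is $op(a)$.

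No program $op(a)$ of the certificate ever makes more than $d$ errors on $f$. Running all of them in parallel therefore gives an $(m,n)$-operator for $f$. This proves a.).

Moreover, we have $h$ limiting procedures, one for each $i<h$, of which at least one converges on $(e,f)$ to an index of an $(m,n)$-operator for $f$. Passing the current output of each procedure to each of $k$ given learners proves c.). By Proposition 2.1, c.) implies d.).

Now assume that b.) fails. We refute a.) and d.).

There are small 1-towers of all heights. Ordered by extension, they form a recursive, finitely branching tree. Let $\tau_s$ be its leftmost node of height $s$. The sequence $\tau_s$ is recursive. For each $i$, the part of $\tau_s$ up to level $i$ can only move to the right, so it is eventually constant. We choose the copies and witnesses for (T1) and (T2) at level $i$ canonically from the part of the tower up to level $i+1$.

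Equation (3.1) also transforms a realization of one tower into a realization of any other tower which agrees with it up to level $i$: let $v$ range over the rows of the new tower.

In both constructions below we hold a realization of $\tau_s$ at the end of stage $s$. In stage $s+1$ at most one level $i<s$ acts. Afterwards we *switch* to $\tau_{s+1}$ by a restart with the identity copy, at the highest level up to which the two towers agree. A switch properly extends the main row, and each window is moved by only finitely many switches. The associated operator is defined as before.

A level may be assigned to *attack* some $\varphi_j$. Initially it is unmarked. An unmarked level $i$ which attacks $\varphi_j$ requires attention if $\varphi_{j,s}(X_i)\downarrow\in\omega^n$. It acts by refuting $\varphi_j$ as in (2.1) and becoming marked. At each stage the least level which requires attention acts, and every action unmarks all higher levels. While a level stays marked, its refutation is preserved.

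To refute a.), let level $j$ attack $\varphi_j$, for every $j$. By induction each level acts finitely often, and each window is eventually fixed. So the main rows converge to an $(m',n')$-computable function $f$. If $\varphi_j$ is a total map into $\omega^n$, then level $j$ is eventually marked forever. Hence $f$ is not $(m,n)$-computable.

To refute d.), the limit has to be recursive. We also arrange that any index of an $(m,n)$-operator for it yields a finite list of programs containing a correct one.

Let $M_1,\dots,M_h$ be the $e$-th team in a list of all finite teams, and let $z$ again be an index of the associated operator. The machines occupy *ranks* $\nu<h$, with $M_{t_\nu}$ at rank $\nu$.

**Construction:**

*Stage 0:* Let $G$ have the single row $(e)$. Let $b_0=\dots=b_h=0$ and $t_\nu=\nu+1$.

*Stage $s+1$:* For $\nu\le h$ and $j<b_\nu$, level $b_\nu+j$ attacks $\varphi_j$. Rank $\nu<h$ *may use* the levels $i\ge\max(2b_\nu,b_{\nu+1})$. A level $i<s$ also requires attention if, for some rank $\nu$ which may use it,
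$$\varphi_{w,s}(y_i)\downarrow\quad\text{for }w=M_{t_\nu}(z,G_u\restriction c_i).$$
Take the least level $i$ which requires attention, if any. If its attack is due, carry it out. Otherwise the least such rank $\nu$ *acts at level $i$*: refute $w$ as in (2.2), rotate at $\nu$, and set $b_{\nu+1}=\dots=b_h=s+1$. Finally, switch to $\tau_{s+1}$.

**End of construction.**

We always have $b_{\nu+1}=b_\nu$ or $b_{\nu+1}>2b_\nu$, and new attacks are assigned only to levels which do not yet exist. So each level attacks at most one $\varphi_j$ during the construction.

Once rank $\nu$ has acted at level $i$, no rank $\nu'\ge\nu$ may use $i$ again. By induction, each level therefore acts finitely often and each window is eventually fixed. The main rows converge to a function $f_e$ with $f_e(0)=e$, for which $\varphi_z$ is an $(m',n')$-operator.

Let $\nu^*$ be the least rank which acts infinitely often, and $\nu^*=h$ if there is none. Let $b$ be the final value of $b_{\nu^*}$. After stage $b$ no rank below $\nu^*$ acts, and all actions at levels below $2b$ are attacks. Let $\kappa$ be their number. Each of them increases the binary number formed by the marks of levels $0,\dots,2b-1$, with level 0 most significant. Thus $\kappa<4^b$.

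*Claim 7:* An index of $f_e$ can be computed from $(e,\nu^*,b,\kappa)$.

*Proof:* From these data we find a stage $s_1\ge b$ after which no level below $2b$ acts. If $\nu^*=h$, there are no further actions, and the main row is only extended.

Otherwise, let rank $\nu^*$ act at level $i$ in a stage $s+1>s_1$. All later actions take place at levels $\ge s+1>i$. So the string $G_u\restriction c_i$ just after this action is a prefix of $f_e$. We obtain arbitrarily long prefixes in this way. □

*Claim 8:* No member of the team BC-infers $f_e$ from $z$.

*Proof:* A rank $\nu<\nu^*$ eventually has a fixed machine and may use a fixed cofinite set of levels. For each such level $i$, consider the final values of $c_i$ and $y_i$. The program $M_{t_\nu}(z,f_e\restriction c_i)$ diverges at $y_i$, since otherwise level $i$ would require attention forever.

Every other machine acts infinitely often at rank $\nu^*$. By the proof of Claim 7, almost all of these refutations are preserved. So each machine outputs infinitely many wrong programs. □

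Hence $S=\{f_e:e\ge0\}$ is a subclass of $REC$ which lies in no $(m',n')BC[h]$, and so in no $(m',n')BC_{prob}(p)$.

For $j<b$, level $b+j$ attacks $\varphi_j$ permanently, so $\varphi_j$ is not an $(m,n)$-operator for $f_e$. Given $f_e$ and an index $j$ of such an operator, a learner thus knows that $b\le j$. It amalgamates the programs of Claim 7 for all $\nu^*\le h$, $b\le j$, and $\kappa<4^j$. So $S\in(m,n)EX$, and d.) fails. ∎

**Corollary 4.2** *The inclusion*
$$\bigcup_{p>0}(m,n)EX_{prob}(p)\ \subseteq\ \bigcup_{p>0}(m',n')EX_{prob}(p)$$
*holds iff every $(m',n')$-computable function is $(m,n)$-computable. This remains true with BC in place of EX.*

## 5 Explicit Team Sizes

Let $h(k)$ be the least $h$ such that $(m,n)EX[k]\subseteq(m',n')EX[h]$. For $m'>n'/2$ every tower contains a Cartesian product, and this allows us to evaluate the criterion of Theorem 3.4.

**Definition 5.1** For $1\le k\le d+1$ and $D\ge0$, write $D+1=Q(d+1)+R$ with $0\le R\le d$, and let
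$$\Phi_k(D)=Qk+\min(R,k).$$

**Theorem 5.2** *Let $m\ge1$ and $m'>n'/2$.*

a.) *If $k\le d+1$, then $\Phi_k(d')\le h(k)\le\Phi_k(2d')$.*

b.) *If $k\le d+1$, then $h(k)=\Phi_k(d')$ provided that*
$$m'-1\ge(m-1)\left\lceil\frac{d'+1}{d+1}\right\rceil\qquad\text{or}\qquad n'\ge d'\,2^{d'+2}.$$

c.) *If $k\ge d+1$, then $h(k)=d'+1$.*

*Proof:* a.) For $h=qk+r$ with $0\le r<k$, let $w(h)=q(d+1)+r$. The function $w$ is strictly increasing, and $\Phi_k(D)$ is the least $h$ with $w(h)>D$.

If $w(h)\le d'$, take $U=\{0,1\}^{w(h)}$, $u=0^{w(h)}$, and $\ell_i=w(i)$. Appending a fixed binary string to all rows is a copy. We have $\ell_{i+k}-\ell_i=d+1\le n$, and $\{0,1\}^{d+1}$ has radius $d+1$. So this is a $k$-tower of height $h$, and the lower bound follows.

Now consider any $k$-tower of height $h=qk+r$. Since $n'\ge2d'+1$, two rows of $U$ differ in at most $2d'$ places. Hence no pattern with more than one class is free, and every copy appends the same string to all rows. Applying (T2) $q$ times and then (T1) $r$ times gives
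$$U\supseteq U_0\times V_1\times\dots\times V_q\times W_1\times\dots\times W_r,$$
where no $V_i$ is $(m,n)$-admissible and each $W_i$ has two elements. Each $V_i$ contains two strings at distance at least $d+1$, since otherwise any of its members would serve as a center. Thus $w(h)\le2d'$, which gives the upper bound.

b.) Suppose that there is a tower of height $h=\Phi_k(d')$. Then $w(h)>d'$ and $q\le\lceil(d'+1)/(d+1)\rceil$. Radii add under Cartesian products, so there is $X$ with $|X|\le qn+r$ and $rad_X(U)\ge w(h)$. In particular,
$$|X|-rad_X(U)\le q(m-1).$$
Deleting a position lowers the radius by at most one. We can therefore shrink $X$ until the radius is $d'+1$, while keeping this inequality. Under the first hypothesis we get $|X|\le d'+1+q(m-1)\le n'$, contrary to (T0).

Under the second hypothesis, Proposition 2.2 gives at most $2^{d'+1}$ rows of $U$ with radius greater than $d'$ on $X$. They are constant outside at most $2d'\cdot2^{d'+1}\le n'$ positions. Again (T0) is violated.

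c.) The cube $\{0,1\}^{d'}$ with $\ell_i=i$ is a $k$-tower of height $d'$. By (T1), a tower of height $d'+1$ would contain a product of $d'+1$ two-element sets. Such a product has radius $d'+1$ on $d'+1\le n'$ positions. ∎

*Remark:* Some hypothesis is needed in b.). The underlying separation is due to Hinrichs and Wechsung [6]. For a concrete instance, the set
$$\{001000,\ 010100,\ 100010,\ 110001\}$$
has radius 3, but radius at most 2 on any five positions. So for $(m,n)=(4,6)$ and $(m',n')=(3,5)$ we have $h(1)=2=\Phi_1(2d')$, whereas $\Phi_1(d')=1$.

By Proposition 2.1, the largest $p$ with $(m,n)EX\subseteq(m',n')EX_{prob}(p)$ is $1/h(1)$. Some values are collected below, with $m\ge1$ throughout. The last line follows from Theorem 4.1 and Trakhtenbrot's theorem [15] that all $(m,n)$-computable functions are recursive iff $m>n/2$.

| Original operators | New operators | Maximal probability |
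|---|---|---|
| $(n,n)$ | $m'>n'/2$ | $1/(d'+1)$, as in [2] |
| $(2,3)$ | $m'>n'/2$ | $1/\lceil (d'+1)/2\rceil$ |
| $(1,n)$ | $m'>n'/2$ | $1/\lceil (d'+1)/n\rceil$ |
| $(m,n)$ | $n'\ge d'2^{d'+2}$ | $1/\lceil (d'+1)/(d+1)\rceil$ |
| $(4,6)$ | $(3,5)$ | $1/2$ |
| $m>n/2$ | $m'\le n'/2$ | $0$ |

## 6 Conclusion and Future Work

Towers determine how the accuracy of an approximation can be traded for learners. The absence of 1-towers of height one is the criterion of [2] for single machines, and the boundedness of their heights is the classical inclusion of frequency classes. In between, the least height which does not occur is the optimal team size.

For BC-learning, Theorem 4.1 tells when a finite team suffices, but not how large it must be. A diagonalization against one BC-learner keeps unboundedly many positions open, so a different notion of tower may be needed. It would also be of interest to find the exchange rates for the trees of bounded variation, width, and rank studied in [2].
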